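# Quantum Advantage in Non-Interactive Simulation of Many Binary Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehi, Shirani, and Pradhan showed that a Bell pair is no better than a common random bit for simulating one pair of binary variables without interaction. We show that this fails for independent copies of a binary pair, and we quantify the failure. If the agents' only other resource is local randomness, Bell pairs can beat Wyner's common information rate, but never by more than a factor of two. If they have unlimited samples of a suitable non-binary correlated source, and their measurements may depend on the samples, the advantage is unbounded. Specifically, fix a doubly symmetric binary target with correlation $0<\rho\le 1/12$. For every $m$, there is a finite source with which two Bell pairs produce $m$ exact copies, while classical agents need $\Omega(\rho)$ common bits per copy. We also find the largest possible saving for doubly symmetric targets as $\rho\to0$. Over all finite sources, an entanglement rate negligible compared with Wyner's common information can replace a fraction $1-2/\pi$ of that quantity, and no more.

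## I. Introduction

How much correlation must two separated agents share in order to sample from a prescribed joint distribution? Non-interactive source simulation (NISS) poses this question for agents who observe samples of a source $P_{X,Y}$ and cannot communicate. Witsenhausen [2] related the problem to maximal correlation, and later work gave impossibility results [3] and decidability results [4]. When the shared resource consists of common random bits, the least rate needed for independent copies of a target $Q_{U,V}$ is Wyner's common information [5], [6].

Salehi, Shirani, and Pradhan [1] compared entanglement-assisted NISS (EA-NISS), where the source is supplemented by a Bell pair, with common randomness NISS (CR-NISS), where it is supplemented by a common bit. They proved that the two scenarios generate the same binary-output distributions, even when the measurements depend on the source. They also exhibited an advantage for ternary outputs.

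Several related advantages are known in the absence of a source. Entanglement can be much cheaper than common randomness for large alphabets [7], and a pair of qubits already helps for small ones [8]. The dimension needed for exact sampling is the positive semidefinite rank [9], which is not multiplicative even for $2\times2$ matrices [10]. If sublinear communication is allowed, the Bell pair rate is the regularized entanglement of purification [11]; see [12], [13] for recent work on binary targets. That characterization uses entanglement dilution, which requires communication [14], [15], so it does not apply to NISS.

This work asks how far the no-advantage theorem of [1] extends when the target is $Q_{U,V}^{\otimes n}$ with $Q_{U,V}$ binary. Let $R_{EA}$ and $R_{CR}$ be the least rates of Bell pairs and of common bits. We prove the following.

- **Local randomness.** If $X$ and $Y$ are independent and one output is binary, then $R_{CR}\le 2R_{EA}$. The ratio $R_{CR}/R_{EA}$ can exceed $1.04$ with both outputs binary. (Theorem 1 and Example 1)
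- **Correlated sources.** For every doubly symmetric binary target with correlation $0<\rho\le1/12$, there are sources for which $R_{EA}$ is arbitrarily small while $R_{CR}$ stays bounded away from zero. (Theorem 2)
- **The largest saving.** For doubly symmetric targets with $\rho\to0$, the advantage is unbounded even with one Bell pair per block. When $R_{EA}$ is negligible compared with Wyner's common information, the largest possible limiting ratio of $R_{CR}$ to that quantity is exactly $1-2/\pi$. (Theorems 3 and 4, Corollary 1)

The sources in Theorems 2 and 3 are finite but not binary, and the measurements depend on them, as permitted in [1, Corollary 2]. Neither feature creates an advantage for a single copy (Proposition 1). The advantage comes from using the same entanglement for many outputs while keeping the output pairs exactly independent.

## II. Preliminaries

### A. Problem Formulation

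All alphabets are finite. Rates are in nats, so a Bell pair and a common bit each cost $\ln2$. Put $D=2^k$ and $\tau=\operatorname{tr}/D$. On $k$ Bell pairs, the expectation of $A\otimes B^{\top}$ is $\tau(AB)$. We absorb the transpose into Bob's measurement.

**Definition 1 (Schemes).** An $(n,k)$ *EA scheme* for a source $P=P_{X,Y}$ consists of an arbitrary $d\in\mathbb N$ and POVMs $(A_{u^n}(x^d))_{u^n}$ and $(B_{v^n}(y^d))_{v^n}$ on $\mathbb C^D$. Its output distribution is
$$P_{U^n,V^n}(u^n,v^n)=\mathbb E\,\tau\big(A_{u^n}(X^d)B_{v^n}(Y^d)\big),\qquad (X^d,Y^d)\sim P^{\otimes d}.$$
It is a *CR scheme* if all the operators are diagonal. Equivalently, the agents apply stochastic functions to their samples and a common variable $Z$ that is uniform on $[D]$.

**Definition 2 (Rates).** $R_{EA}(P,Q)$ is the infimum of $\limsup_n (k_n\ln 2)/n$ over sequences of $(n,k_n)$ EA schemes with $d_{TV}(P_{U^n,V^n},Q^{\otimes n})\to0$. The rate $R_{CR}(P,Q)$ is defined in the same way using CR schemes.

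Clearly $R_{EA}\le R_{CR}$. The setting of [1] is $n=k=1$ with a binary source. Its argument extends to all sources and all $k$.

**Proposition 1.** For any source, the output distribution of a $(1,k)$ EA scheme with $\mathcal U=\mathcal V=\{-1,1\}$ is also produced by a $(1,k)$ CR scheme.

*Proof.* Let $F=A_1-A_{-1}$ and $G=B_1-B_{-1}$. Given $Z=z$, Alice outputs a sign whose mean is the $z$th largest eigenvalue of $F(X^d)$. Bob does the same with $G(Y^d)$, listing its eigenvalues in either decreasing or increasing order. Both choices give the correct marginals. By the trace rearrangement inequality, the two resulting correlations enclose $\mathbb E\,\tau(FG)$. Bob matches this value by choosing the order with a private biased coin. ∎

### B. Correlation Measures

Write $I(Q)=I(U;V)$. Wyner's common information is $C(Q)=\min I(U,V;W)$, taken over Markov chains $U-W-V$ with $(U,V)\sim Q$. The alphabet of $W$ can be bounded, so $C$ is lower semicontinuous by compactness.

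We use two standard results [5], [6]. First, $R_{CR}(P_XP_Y,Q)=C(Q)$. Second, the *soft covering lemma* states that for any $P_{W,U,V}$ and any $R>I(U,V;W)$, there are codebooks of rate $R$ with the following property: sending a uniform codeword through $P_{U,V|W}^{\otimes n}$ approximates $P_{U,V}^{\otimes n}$ with vanishing total variation.

The doubly symmetric binary target is $Q_\rho(u,v)=(1+\rho uv)/4$ on $\{-1,1\}^2$. With $h$ denoting binary entropy, define
$$\varphi(s)=\ln2-h\Big(\frac{1+s}{2}\Big)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)},\qquad\text{so that}\qquad \frac{s^2}{2}\le\varphi(s)\le\frac{s^2+s^4}{2}.$$
Then $I(Q_\rho)=\varphi(\rho)\le\rho^2$, and Wyner's formula [5] reads
$$C(Q_\rho)=2\varphi(\sqrt\rho)-\varphi(\rho)=\rho+O(\rho^2).\tag{1}$$

Regard the density $p=P_{X,Y}/(P_XP_Y)$ as an integral kernel between $L^2(P_Y)$ and $L^2(P_X)$. Its norm on mean-zero functions is the maximal correlation $\mu(P)$. Taking tensor powers of its singular value decomposition gives the standard bounds [2], [16]
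$$\operatorname{Cov}\big(f(X^d),g(Y^d)\big)\le\mu(P)\sqrt{\operatorname{Var}f\,\operatorname{Var}g}\tag{2}$$
and, when $|f|,|g|\le1$,
$$\operatorname{Cov}\big(f(X^d),g(Y^d)\big)\le\sum_{j=1}^d\mathbb E\,f_j(X_j)g_j(Y_j)+\mu(P)^2.\tag{3}$$
Here $f_j=\mathbb E[f|X_j]-\mathbb Ef$ and $g_j=\mathbb E[g|Y_j]-\mathbb Eg$. Finally, define
$$\beta(P)=\sup_{d}\ \sup_{|f|,|g|\le1}\operatorname{Cov}\big(f(X^d),g(Y^d)\big).$$

### C. Converse Bounds

Consider a sequence of EA schemes as in Definition 2, and write $k=k_n$. Let $\bar A_{u^n}=\mathbb E A_{u^n}(X^d)$, and form the state $\sum_{u^n}|u^n\rangle\langle u^n|\otimes\bar A_{u^n}/D$ on registers $U^nE$. Strong subadditivity gives
$$k\ln2\ge I(U^n;E)\ge H(U^n)-\sum_iH(U_i|E).$$
By continuity of entropy, $H(U^n)=\sum_iH(U_i)-o(n)$. Therefore
$$k\ln2\ge\sum_iI(U_i;E)-o(n),\qquad k\ln2\ge\sum_iI(V_i;E')-o(n),\tag{4}$$
where $E'$ is defined in the same way from Bob's operators.

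**Proposition 2.** For every source $P$ and every $0<\rho<1$,
$$R_{EA}(P,Q_\rho)\ge\frac{\rho-\mu(P)}2,\qquad R_{CR}(P,Q_\rho)\ge\max\Big\{\frac{\rho-\beta(P)}2,\ \rho-\beta(P)-\rho^2\Big\}.$$

The proof is in Appendix A. Our correlated sources exploit the gap between $\beta(P)$ and $\mu(P)$.

## III. Scenarios with Local Randomness

We begin with an example in which one Bell pair produces two copies of the target.

**Example 1.** Let $\rho=\sqrt2-1$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Both agents use the POVM
$$A_{u_1,u_2}=\tfrac14\big(\mathbb I+\sqrt\rho\,u_1\sigma_1+\sqrt\rho\,u_2\sigma_2+\rho\,u_1u_2\sigma_3\big).$$
These operators sum to $\mathbb I$, and they are positive semidefinite because $2\rho+\rho^2=1$. Moreover,
$$\tau(A_{u_1,u_2}A_{v_1,v_2})=\tfrac1{16}(1+\rho u_1v_1)(1+\rho u_2v_2).$$
Hence $R_{EA}(P_XP_Y,Q_\rho)\le\frac12\ln2<0.3466$. In contrast, (1) gives $R_{CR}(P_XP_Y,Q_\rho)>0.3605$.

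The next theorem limits this advantage, even for joint measurements on arbitrarily many Bell pairs.

**Theorem 1.** If $|\mathcal U|=2$ and $\mathcal V$ is any finite set, then
$$R_{EA}(P_XP_Y,Q)\ge\frac{C(Q)+I(Q)}2.$$
In particular, $R_{CR}(P_XP_Y,Q)\le2R_{EA}(P_XP_Y,Q)$.

*Proof.* Fix a coordinate $i$, and let $(\bar A^{(i)}_u)$ and $(\bar B^{(i)}_v)$ be the $i$th marginals of the averaged POVMs. Since the sources are independent, $(U_i,V_i)$ has distribution $Q^{(i)}(u,v)=\tau(\bar A^{(i)}_u\bar B^{(i)}_v)$.

Alice's two operators sum to $\mathbb I$, so they have a common orthonormal eigenbasis $(e_w)$. Define a Markov chain $U-W-V$ with $W$ uniform on $[D]$ and
$$P(u|w)=\langle e_w,\bar A^{(i)}_ue_w\rangle,\qquad P(v|w)=\langle e_w,\bar B^{(i)}_ve_w\rangle.$$
Evaluating the trace in this basis shows that $(U,V)\sim Q^{(i)}$. The distributions of $(U,W)$ and $(V,W)$ arise by measuring $E$ and $E'$ in the same basis. By data processing and the Markov property,
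$$I(U_i;E)+I(V_i;E')\ge I(U;W)+I(V;W)=I(U,V;W)+I(U;V)\ge C(Q^{(i)})+I(Q^{(i)}).$$
Now $Q^{(i)}\to Q$ uniformly in $i$, and $C+I$ is lower semicontinuous. Summing over $i$ and applying (4) completes the proof. ∎

The absence of communication is essential. With $o(n)$ communication, $Q_\rho^{\otimes n}$ can be prepared at a rate equal to the entanglement entropy of $\sum_{u,v}\sqrt{Q_\rho(u,v)}\,|u,v\rangle$ [11], which is $O(\rho^2\ln(1/\rho))$. With no communication, Theorem 1 requires rate at least $\varphi(\sqrt\rho)\ge\rho/2$.

## IV. Scenarios with Correlated Randomness

### A. Unbounded Advantage for a Fixed Target

For a single copy, the no-advantage theorem passes from independent sources to correlated ones. Theorem 1 has no such extension, with any constant in place of two.

**Theorem 2.** Let $0<\rho\le1/12$ and $m\in\mathbb N$. There is a source $P_m$, with alphabets of size $3\cdot16^m$, for which two Bell pairs and one sample produce $Q_\rho^{\otimes m}$ exactly. For this source,
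$$R_{EA}(P_m,Q_\rho)\le\frac{2\ln2}{m},\qquad R_{CR}(P_m,Q_\rho)\ge\frac{\rho}{6000}.$$

The source is built from the Mermin–Peres magic square game; see [17]. Alice receives a row $\xi\in[3]$ and answers $a\in\{-1,1\}^3$ with $a_1a_2a_3=1$. Bob receives a column $\eta\in[3]$ and answers $b\in\{-1,1\}^3$ with $b_1b_2b_3=-1$. With two Bell pairs they can guarantee $a_\eta=b_\xi$.

Draw $\xi$ and $\eta$ independently and uniformly. Given them, draw $m$ independent pairs of tables $S_l=(S_{l,a})_a$ and $T_l=(T_{l,b})_b$ in $\{-1,1\}^4$, indexed by the four possible answers. Each pair has density
$$1+\rho\sum_{a,b}\frac{1+3a_\eta b_\xi}{4}\,S_{l,a}T_{l,b}\tag{5}$$
with respect to the uniform distribution. Eight coefficients in the sum equal $1$ and eight equal $-1/2$, so (5) is nonnegative for $\rho\le1/12$. Set $X=(\xi,S_1,\dots,S_m)$ and $Y=(\eta,T_1,\dots,T_m)$.

The agents play the game once, and output $U_l=S_{l,a}$ and $V_l=T_{l,b}$ for all $l$. Conditioned on $(\xi,\eta,a,b)$, these pairs are independent, with uniform marginals and correlation $\rho(1+3a_\eta b_\xi)/4=\rho$. Repeating this scheme proves the bound on $R_{EA}$.

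Classical agents need not answer the game at all, and they may combine entries from arbitrarily many samples. Appendix B shows that no such strategy reaches covariance $\rho$. Reading a game strategy from a nearly linear Boolean function is an idea from [18], [19]; we give a direct argument.

### B. The Largest Saving for Weakly Correlated Targets

Let $N$ be a standard Gaussian vector in $\mathbb R^{2k+1}$, and define
$$\kappa_k=\frac{2(2k+1)}{\pi(\mathbb E|N|)^2}.$$
Then $\kappa_1=3/4$, and $\kappa_k\to2/\pi$ as $k\to\infty$.

**Theorem 3.** Fix $k\ge1$ and $\epsilon>0$. For every sufficiently small $\rho>0$, there is a finite source $P$ for which $k$ Bell pairs and one sample produce $Q_\rho^{\otimes m}$ exactly, where $m=\lfloor\rho^{-2}\ln^{-2}(1/\rho)\rfloor$. For this source,
$$R_{EA}(P,Q_\rho)\le k\rho^2\ln^2(1/\rho),\qquad R_{CR}(P,Q_\rho)\ge(1-\kappa_k-\epsilon)\rho.$$

Thus a single Bell pair can replace $\Omega(\rho^{-1}\ln^{-2}(1/\rho))$ common bits.

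The proof, in Appendix C, uses Tsirelson's measurements [20] for the inner product game behind Grothendieck's $2/\pi$ example; see [21]. That game cannot be won with certainty, so reusing its outcome would ordinarily make the output pairs dependent. We design the source to cancel this dependence exactly.

No source does asymptotically better.

**Theorem 4.** For every finite source $P$ and every $0<\rho<1$,
$$R_{CR}(P,Q_\rho)\le\Big(1-\frac2\pi\Big)\rho+\frac4\pi R_{EA}(P,Q_\rho)+6\rho^{3/2}.$$

*Proof.* Put $\mu=\mu(P)$ and $\rho_0=2\mu/\pi$. We first produce $Q_{\rho_0}$ exactly from the source alone, following Witsenhausen [2]. This is trivial if $\mu=0$. Otherwise, each agent sums a function attaining the maximal correlation over many samples and takes the sign. By the central limit theorem, the means tend to zero and the correlation tends to $\frac2\pi\arcsin\mu>\rho_0$. Private flips remove the small biases, and further private noise lowers the correlation to exactly $\rho_0$.

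If $\rho_0\ge\rho$, then $R_{CR}=0$. Otherwise, choose $q\in[0,\sqrt\rho]$ with $q^2+(1-q)^2\rho_0=\rho$. Let $W$ be a common uniform sign. Each agent independently outputs $W$ with probability $q$, and otherwise outputs its half of a fresh $Q_{\rho_0}$ pair. Then
$$P(u,v|W)=\tfrac14\big(1+qW(u+v)+\rho uv\big),$$
so $(U,V)\sim Q_\rho$. By soft covering,
$$R_{CR}\le I(U,V;W)=\frac{1+\rho}{2}\,\varphi\Big(\frac{2q}{1+\rho}\Big)\le q^2+4q^4\le\rho-\rho_0+6\rho^{3/2}.$$
The last step uses $q^2\le\rho-\rho_0+2q\rho_0$. Proposition 2 gives $\mu\ge\rho-2R_{EA}$, and the theorem follows. ∎

**Corollary 1.** Among all families of finite sources $(P_\rho)$ with $R_{EA}(P_\rho,Q_\rho)=o(C(Q_\rho))$ as $\rho\to0$, the largest value of
$$\limsup_{\rho\to0}\frac{R_{CR}(P_\rho,Q_\rho)}{C(Q_\rho)}$$
is $1-2/\pi$.

*Proof.* The upper bound follows from (1) and Theorem 4. It is attained by Theorem 3, letting $k\to\infty$ and $\epsilon\to0$ sufficiently slowly as $\rho\to0$. ∎

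## V. Conclusion

Bell pairs and common bits are interchangeable for one binary pair, but not for independent copies of it. With local randomness, the largest ratio of their rates lies between $1.04$ and $2$. With general finite sources and source-dependent measurements it is unbounded, and Corollary 1 gives the largest saving for weakly correlated doubly symmetric targets.

We have not determined the best constant for local randomness. We also leave open whether the ratio is bounded for correlated binary sources, or for measurements chosen independently of the source.

## References

[1] H. A. Salehi, F. Shirani, and S. S. Pradhan, "Quantum advantage in non-interactive source simulation," arXiv:2402.00242.

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[3] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

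[4] B. Ghazi, P. Kamath, and M. Sudan, "Decidability of non-interactive simulation of joint distributions," *FOCS*, 2016.

[5] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[6] L. Yu and V. Y. F. Tan, "Common information, noise stability, and their extensions," arXiv:2211.01788.

[7] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, "The quantum communication complexity of sampling," *SIAM J. Comput.*, 2003.

[8] T. Guha et al., "Quantum advantage for shared randomness generation," arXiv:2001.01889.

[9] R. Jain, Y. Shi, Z. Wei, and S. Zhang, "Efficient protocols for generating bipartite classical distributions and quantum states," *IEEE Trans. Inf. Theory*, 2013.

[10] T. Lee, Z. Wei, and R. de Wolf, "Some upper and lower bounds on PSD-rank," *Math. Program.*, 2017.

[11] B. M. Terhal, M. Horodecki, D. W. Leung, and D. P. DiVincenzo, "The entanglement of purification," arXiv:quant-ph/0202044.

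[12] A.-R. Negari and Z. Baghali Khanian, "Rényi entanglement of purification is non-additive," arXiv:2608.28897.

[13] "Common access in quantum Gray–Wyner coding," arXiv:2612.27660.

[14] P. Hayden and A. Winter, "On the communication cost of entanglement transformations," arXiv:quant-ph/0204092.

[15] A. Harrow and H.-K. Lo, "A tight lower bound on the classical communication cost of entanglement dilution," arXiv:quant-ph/0204096.

[16] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, 2010.

[17] G. Brassard, A. Broadbent, and A. Tapp, "Quantum pseudo-telepathy," *Found. Phys.*, 2005.

[18] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, 2002.

[19] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

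[20] B. S. Tsirelson, "Quantum generalizations of Bell's inequality," *Lett. Math. Phys.*, 1980.

[21] J. Briët, H. Buhrman, and B. Toner, "A generalized Grothendieck inequality and nonlocal correlations that require high entanglement," *Commun. Math. Phys.*, 2011.

## Appendix A: Proof of Proposition 2

Define the Hermitian contractions
$$F_i(x^d)=\sum_{u^n}u_iA_{u^n}(x^d),\qquad G_i(y^d)=\sum_{v^n}v_iB_{v^n}(y^d),$$
and let $\bar F_i$ and $\bar G_i$ be their means. The operators $(\mathbb I\pm\bar F_i)/2$ commute, so
$$H(U_i|E)=\ln2-\tau\big(\varphi(\bar F_i)\big)\le\ln2-\tfrac12\tau(\bar F_i^2),\tag{6}$$
and likewise for Bob. Also, $H(U_i)$ and $H(V_i)$ tend to $\ln2$ uniformly in $i$. Averaging the two bounds in (4) gives
$$k\ln2\ge\tfrac14\sum_i\tau(\bar F_i^2+\bar G_i^2)-o(n)\ge\tfrac12\sum_i\tau(\bar F_i\bar G_i)-o(n).\tag{7}$$

Uniformly in $i$,
$$\rho+o(1)=\mathbb EU_iV_i=\tau(\bar F_i\bar G_i)+\mathbb E\,\tau\big((F_i-\bar F_i)(G_i-\bar G_i)\big).\tag{8}$$
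Expand $F_i$ and $G_i$ in a $\tau$-orthonormal basis of Hermitian matrices. Applying (2) to each coefficient and then Cauchy–Schwarz bounds the last term of (8) by $\mu(P)$. For a CR scheme, that term is an average of covariances of $[-1,1]$-valued functions, so it is at most $\beta(P)$. Substituting into (7) proves the two bounds with the factor $1/2$.

For a CR scheme, (6) holds with $Z$ in place of $E$. Since $H(U^n,V^n)=n(2\ln2-\varphi(\rho))+o(n)$, we also have
$$
\begin{aligned}
k\ln2\ge I(U^n,V^n;Z)&\ge H(U^n,V^n)-\sum_i\big[H(U_i|Z)+H(V_i|Z)\big]\\
&\ge\sum_i\tau(\bar F_i\bar G_i)-n\varphi(\rho)-o(n).
\end{aligned}
$$
Using (8) and $\varphi(\rho)\le\rho^2$ proves the remaining bound. ∎

## Appendix B: Proof of Theorem 2

It remains to bound $\beta(P_m)$. Both marginals of $P_m$ are uniform. Fix $d$ and functions $f(X^d)$ and $g(Y^d)$ with values in $[-1,1]$.

**Step 1: Singular values.** For $i\in[3]$, put
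$$\tilde S_{l,0}=\tfrac12\sum_aS_{l,a},\qquad\tilde S_{l,i}=\tfrac12\sum_aa_iS_{l,a},$$
and define $\tilde T_{l,0}$ and $\tilde T_{l,i}$ similarly. For each table, these four variables are orthonormal and have mean zero. By (5), the density of the source is
$$p=\prod_{l=1}^m\big(1+\rho\,\tilde S_{l,0}\tilde T_{l,0}+3\rho\,\tilde S_{l,\eta}\tilde T_{l,\xi}\big).$$

Expand the product, taking the second term for $l\in\mathcal I$ and the third for $l\in\mathcal J$. If $\mathcal J=\emptyset$, this gives one pair of unit functions with coefficient $\rho^{|\mathcal I|}$. If $\mathcal J\ne\emptyset$, it gives, for each cell $(i,i')\in[3]^2$, the pair
$$\sqrt3\,\mathbf 1\{\xi=i\}\prod_{l\in\mathcal I}\tilde S_{l,0}\prod_{l\in\mathcal J}\tilde S_{l,i'},\qquad\sqrt3\,\mathbf 1\{\eta=i'\}\prod_{l\in\mathcal I}\tilde T_{l,0}\prod_{l\in\mathcal J}\tilde T_{l,i},$$
with coefficient $\rho^{|\mathcal I|}(3\rho)^{|\mathcal J|}/3$. The functions on each side are orthonormal, so this is a singular value decomposition. Apart from the constant pair, the singular values equal $\rho$ when $|\mathcal I|+|\mathcal J|=1$, and are at most $3\rho^2$ otherwise.

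For $d$ samples, the singular values are products of these. Let $\Sigma=\sum\hat f\hat g$ be the sum of products of coefficients over the singular pairs with value $\rho$. The sum of $|\hat f\hat g|$ over all pairs is at most one, so
$$\operatorname{Cov}(f,g)\le\rho\Sigma+3\rho^2(1-\Sigma).\tag{9}$$

Index the samples by $j$. The decomposition gives $\Sigma=\mathbb E[fM]\le\mathbb E|M|$, where
$$M=\sum_{j,l,a}\alpha_j(\xi_j,l,a)S_{j,l,a},\qquad\alpha_j(i,l,a)=\tfrac12\mathbb E\Big[g\cdot\big(\tilde T_{j,l,0}+3a_{\eta_j}\tilde T_{j,l,i}\big)\Big].$$
Bessel's inequality gives $\mathbb EM^2\le\mathbb Eg^2\le1$.

**Step 2: Every sample has a row without large coefficients.** We claim that for each $j$ there is a row $i$ with
$$\max_{l,a}|\alpha_j(i,l,a)|\le\sqrt8/3.\tag{10}$$
Drop the index $j$. For each row $i$, choose a maximizer $(l_i,a^i)$, and let $\delta_i\in\{-1,1\}$ be the sign of its coefficient. The three maxima sum to $\mathbb E[g\Psi]\le\mathbb E|\Psi|$, where
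$$\Psi=\tfrac12\sum_{i=1}^3\delta_i\big(\tilde T_{l_i,0}+3a^i_\eta\tilde T_{l_i,i}\big).$$
With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, orthonormality gives
$$\mathbb E[\Psi^2|\eta]=\tfrac14\Big(27+\Big|\sum_i\delta_ie_{l_i}\Big|^2\Big)\le9.$$

If the three pairs $(l_i,\delta_i)$ are not all equal, the squared norm is at most $5$. Hence $\mathbb E|\Psi|\le\sqrt8$.

If they are all equal, with $l_i=l$, then
$$\Psi=\pm\tfrac34\sum_b\Big(1+\sum_ia^i_\eta b_i\Big)T_{l,b}.$$
The nine entries of $a^1,a^2,a^3$ have product $1$, so some column has product $1$. For that value of $\eta$ and every $b$, the three numbers $a^i_\eta b_i$ have product $-1$, and therefore $1+\sum_ia^i_\eta b_i=\pm2$. Thus $\Psi$ is $3/2$ times a sum of four independent signs, and $\mathbb E[|\Psi|\mid\eta]=9/4$. For the other two columns this conditional mean is at most $3$. Hence $\mathbb E|\Psi|\le11/4<\sqrt8$.

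In both cases the three maxima sum to at most $\sqrt8$, which proves (10).

**Step 3: Bounding $\mathbb E|M|$.** By independence,
$$\mathbb E\cos(\pi M)=\prod_j\Big[\tfrac13\sum_{i=1}^3\prod_{l,a}\cos\big(\pi\alpha_j(i,l,a)\big)\Big].$$
For $0\le c\le1$, the interval $[-c,1]$ is closed under multiplication. In the row given by (10), each cosine is at least $\cos(\pi\sqrt8/3)>-0.985$. Each bracket is therefore at least $-(2+0.985)/3=-0.995$, and so is their product.

Since $1+\cos(\pi z)\le\frac{\pi^2}{2}(|z|-1)^2$ for all real $z$,
$$0.005\le\frac{\pi^2}{2}\big(\mathbb EM^2+1-2\mathbb E|M|\big)\le\pi^2(1-\Sigma).$$
Thus $1-\Sigma\ge1/2000$. By (9) and $\rho\le1/12$,
$$\rho-\beta(P_m)\ge\frac{\rho-3\rho^2}{2000}\ge\frac{3\rho}{8000}.$$
Proposition 2 now gives $R_{CR}\ge3\rho/16000\ge\rho/6000$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Measurement settings.** Let $r=2k+1$. Partition $\mathbb R$ into finitely many intervals, symmetrically about $0$ and with $0$ as an endpoint. Let $\xi$ be the conditional mean of the Gaussian vector $N\in\mathbb R^r$ given the intervals containing its coordinates. Its distribution $\nu$ has finite support. The coordinates of $\xi$ are IID, symmetric, and nonzero, and $\mathbb E\xi\xi^\top\preceq\mathbb I$.

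Write $\hat\xi=\xi/|\xi|$. By symmetry, $\mathbb E\xi\hat\xi^\top=(\mathbb E|\xi|/r)\,\mathbb I$. For independent $\xi,\eta\sim\nu$, it follows that
$$\gamma\triangleq\mathbb E\big[\langle\xi,\eta\rangle\langle\hat\xi,\hat\eta\rangle\big]=\frac{(\mathbb E|\xi|)^2}{r}.$$
A fine enough partition makes $\xi$ arbitrarily close to $N$ in $L^2$. Fix one with $2/(\pi\gamma)\le\kappa_k+\epsilon/2$. Put $\Lambda=\max|\langle\xi,\eta\rangle|/\gamma$, with the maximum taken over the support of $\nu$. None of these choices depends on $\rho$.

**Step 2: The source.** For $s,t\in\{-1,1\}^m$, define
$$L_\pm=\prod_{l=1}^m(1\pm\rho s_lt_l),\qquad L_e=\frac{L_++L_-}{2},\qquad L_o=\frac{L_+-L_-}{2}.$$
Here $L_+$ is the density of $Q_\rho^{\otimes m}$ with respect to the uniform distribution. With $\lambda=\operatorname{artanh}\rho$, we have $L_o/L_e=\tanh(\lambda\langle s,t\rangle)$. Therefore $\Lambda|L_o|\le L_e$ on the set
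$$\mathcal G=\{(s,t):\Lambda\lambda|\langle s,t\rangle|\le1\}.$$

Let $X=(\xi,S)$ and $Y=(\eta,T)$. Under the reference measure, all four components are independent, with $\xi,\eta\sim\nu$ and $S,T$ uniform. Define $P$ by the density
$$p=\mathbf 1_{\mathcal G}\Big(L_e+\frac{\langle\xi,\eta\rangle}{\gamma}L_o\Big)+\mathbf 1_{\mathcal G^c}\,\frac{\mathbf 1\{\xi=\eta\}}{\nu(\xi)}\,L_+.\tag{11}$$
This is nonnegative by the choice of $\mathcal G$.

Averaging (11) over $(\eta,t)$ gives $\mathbb E_t[\mathbf 1_{\mathcal G}L_e+\mathbf 1_{\mathcal G^c}L_+]$. This equals $\mathbb E_tL_e=1$, because $t\mapsto-t$ preserves $\mathcal G$ and exchanges $L_+$ with $L_-$. The same holds for averaging over $(\xi,s)$. So $P$ is a probability distribution whose marginals are the reference marginals.

**Step 3: Exact simulation.** On $\mathbb C^{2^k}$ there are $r$ anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_r$. They satisfy $\tau(\Gamma_i)=0$ and $\tau(\Gamma_i\Gamma_{i'})=\mathbf 1\{i=i'\}$. Alice measures $\sum_i\hat\xi_i\Gamma_i$ and Bob measures $\sum_i\hat\eta_i\Gamma_i$. They obtain signs $(a,b)$ with probability $(1+ab\langle\hat\xi,\hat\eta\rangle)/4$, and output $U^m=aS$ and $V^m=bT$.

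The output density at $(u,v)$, with respect to the uniform distribution, is
$$\mathbb E_{\xi,\eta\sim\nu\otimes\nu}\sum_{a,b}\frac{1+ab\langle\hat\xi,\hat\eta\rangle}{4}\;p\big((\xi,au),(\eta,bv)\big).$$
Replacing $(u,v)$ by $(au,bv)$ preserves $\mathcal G$ and $L_e$, and multiplies $L_o$ by $ab$. On $\mathcal G$, the output density is therefore $L_e+L_o=L_+$, by the definition of $\gamma$. Off $\mathcal G$, only $\xi=\eta$ contributes. Then $a=b$, and the density is again $L_+$.

The output is thus exactly $Q_\rho^{\otimes m}$. Repeating the scheme gives $R_{EA}\le(k\ln2)/m\le k\rho^2\ln^2(1/\rho)$ for small $\rho$.

**Step 4: The leading part of the kernel.** Let $\Delta=p-L_e-\gamma^{-1}\langle\xi,\eta\rangle L_o$. Then $|\Delta|\le c_0L_e\mathbf 1_{\mathcal G^c}$, where $c_0=1+\Lambda+2/\min_\xi\nu(\xi)$. For small $\rho$, we have $m\rho^2\le1$ and $\lambda\le2\rho$. Under the reference measure, convexity and Hoeffding's inequality give
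$$\mathbb EL_e^4\le(1+6\rho^2+\rho^4)^m\le e^7,\qquad\Pr(\mathcal G^c)\le2\exp\Big(-\frac{\ln^2(1/\rho)}{8\Lambda^2}\Big).$$
By Cauchy–Schwarz, $\|\Delta\|_2\le\rho^2$ for all sufficiently small $\rho$. This also bounds the operator norm of the kernel $\Delta$.

The kernels $L_e$ and $L_o$ are the sums of $\rho^{|\mathcal J|}\prod_{l\in\mathcal J}s_lt_l$ over sets $\mathcal J\subseteq[m]$ of even and odd size, respectively. The parity functions are orthonormal, and the kernel $\langle\xi,\eta\rangle$ has operator norm at most one. Hence, for small $\rho$,
$$p=1+\frac\rho\gamma\langle\xi,\eta\rangle\sum_ls_lt_l+\Delta',\qquad\|\Delta'\|_{\mathrm{op}}\le\rho^2+\frac{\rho^3}{\gamma}+\rho^2\le3\rho^2.\tag{12}$$
In particular, $\mu(P)\le\rho/\gamma+3\rho^2$.

**Step 5: The classical bound.** Fix $d$ and functions $f(X^d)$ and $g(Y^d)$ with values in $[-1,1]$. Define vectors in $\mathbb R^r$ by
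$$\hat f_{j,l}=\mathbb E[fS_{j,l}\,\xi_j],\qquad \hat g_{j,l}=\mathbb E[gT_{j,l}\,\eta_j],$$
and put $\|\hat f\|^2=\sum_{j,l}|\hat f_{j,l}|^2$. Since $\sum_j\|f_j\|_2\|g_j\|_2\le1$, equations (3) and (12) give
$$\operatorname{Cov}(f,g)\le\frac\rho\gamma\|\hat f\|\,\|\hat g\|+3\rho^2+\mu(P)^2.$$

Under Alice's marginal, the signs $S_{j,l}$ are independent of the vectors $\xi_j$. Write $\xi_j$ as the conditional mean of an independent Gaussian vector $N_j$, as in Step 1. By Jensen's inequality,
$$\|\hat f\|^2=\mathbb E\Big[f\sum_{j,l}S_{j,l}\langle\hat f_{j,l},\xi_j\rangle\Big]\le\mathbb E\Big|\sum_{j,l}S_{j,l}\langle\hat f_{j,l},N_j\rangle\Big|.$$
Given the signs, the last sum is a centered Gaussian variable, and its variance has mean $\|\hat f\|^2$. The right side is therefore at most $\sqrt{2/\pi}\,\|\hat f\|$. So $\|\hat f\|\le\sqrt{2/\pi}$, and likewise $\|\hat g\|\le\sqrt{2/\pi}$.

We conclude that
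$$\beta(P)\le\frac{2\rho}{\pi\gamma}+O(\rho^2)\le\Big(\kappa_k+\frac\epsilon2\Big)\rho+O(\rho^2),$$
where the implied constant depends only on $k$ and $\epsilon$. For sufficiently small $\rho$, Proposition 2 gives $R_{CR}\ge\rho-\beta(P)-\rho^2\ge(1-\kappa_k-\epsilon)\rho$. ∎
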